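# Better Pre-Training Can Force Harder Fine-Tuning

Claude

*Autonomous unpublished manuscript*

### Exact limits for one-pass first-order methods in Gaussian multi-index models

## Abstract

A model that has been pre-trained for longer can do worse on its fine-tuning task, even with a tuned learning rate. We prove that a low pre-training loss can by itself force this. We study next-token prediction from Gaussian inputs of dimension $d\to\infty$. The model is an orthonormal embedding of fixed width, followed by a backbone of any architecture that has probabilities bounded below and meets regularity conditions on its gradients. We determine the exact limiting loss of the best one-pass fine-tuning method that sees mini-batch gradients, for batch sizes $1\ll B\ll d$. We deduce that the sample cost of fine-tuning is governed by the sensitivity of the backbone to perturbations of the embedding. We also characterize the tasks on which this sensitivity must diverge as pre-training converges. On those tasks, if the backbone is frozen or retains its pre-trained accuracy, every pre-training run that approaches the optimal loss eventually overtrains, and no method in the class prevents it. For a family of threshold tasks, a frozen backbone with excess pre-training loss at most $\varepsilon$ needs $\Omega(d/\varepsilon)$ fine-tuning samples, and this order is attained.

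## 1 Introduction

Springer et al. (2025) found that extending the pre-training of a language model can make it worse after fine-tuning. They called this *catastrophic overtraining*. They traced it to *progressive sensitivity*, the growing effect of weight perturbations over pre-training, and conjectured that this growth is universal.

Their theory, for two-layer linear networks, explains why the *pre-training* loss deteriorates. Their experiments show more: the loss on the *fine-tuning task itself* can deteriorate, even after the learning rate is tuned. This raises two questions. Why should a sensitive model be worse at learning? And would a better architecture or optimizer remove the problem?

We answer both in a setting where fine-tuning must realign the input embedding, as when a language model is attached to a new language or modality (Artetxe et al., 2020; Liu et al., 2023). We show that **fitting the pre-training task well can force the gradients to become uninformative about a closely related task.** An accurate model must reproduce the sharp features of its target. While the embedding is misaligned, these features add unbounded noise to the gradient, and the signal stays bounded.

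The results are asymptotic in the input dimension $d$. They assume Gaussian inputs, an orthonormal embedding of fixed width, regular backbones, and one pass over the data in batches of growing size (Section 2). Our contributions are as follows.

1. **Forced sensitivity.** We characterize the tasks on which every near-optimal backbone is highly sensitive in every embedding direction. We call these tasks *rough* (Section 3).
2. **An exact limit for all optimizers.** A finite-dimensional control problem gives the best loss attainable by any rule for processing mini-batch gradients, with no limit on memory or computation (Section 4.1).
3. **Catastrophic overtraining on the fine-tuning task.** For a near-optimal frozen backbone, the sample cost lies between constant multiples of $d$ times its smallest and largest sensitivities. On rough tasks, every run that approaches the optimal loss therefore overtrains, provided that fine-tuning does not flatten the backbone (Sections 4.2 and 4.3).

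## 2 A model of pre-training and fine-tuning

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, and $\gamma$ for the standard Gaussian measure. All $L^2$ norms refer to $\gamma$.

### 2.1 Pre-training setting

Fix a finite vocabulary, a context length $N$, a latent dimension $k$, a width $r$, and a constant $b>0$. A *predictor* is a measurable conditional distribution on the vocabulary whose probabilities are all at least $b$.

**Data.** The context $x\in\mathbb R^{d\times N}$ has independent standard Gaussian entries. The next token is $y\sim p^\star(\cdot\mid Ux)$. Here $p^\star$ is a fixed predictor, the *task*, and $U\in\mathbb R^{k\times d}$ has orthonormal rows. During pre-training, $U=U_{\rm pre}$.

**Model.** The model predicts $p(\cdot\mid Wx)$. The *embedding* $W\in\mathbb R^{r\times d}$ has orthonormal rows. The *backbone* $p$ is any predictor on $\mathbb R^{r\times N}$. For example, it may be a transformer of any depth with bounded logits.

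**Loss.** Let $z=Wx$, let $R=WU^\top$ be the *overlap*, and let $\Delta=I-R^\top R$. We may write
$$Ux=R^\top z+\Delta^{1/2}\zeta,$$
with $\zeta$ standard Gaussian and independent of $z$. The law of $y$ given $z$ is therefore
$$p_R(y\mid z)=\mathbb E_\zeta\,p^\star(y\mid R^\top z+\Delta^{1/2}\zeta).$$
The cross-entropy loss is
$$L(p,R)=H(R)+\mathbb E\,\mathrm{KL}\big(p_R(\cdot\mid z)\,\|\,p(\cdot\mid z)\big),\tag{1}$$
where $H(R)$ is the entropy of $y$ given $z$.

Put $H_\theta=\min_{\|R\|\le\theta}H(R)$. Then $H_0$ is the best loss that ignores the context, and $H_1$ is the best loss at width $r$. The *excess loss* of a backbone is
$$\varepsilon(p)=\min_{\|R\|\le1}L(p,R)-H_1 .$$
A checkpoint with pre-training loss at most $H_1+\varepsilon$ has $\varepsilon(p)\le\varepsilon$. We make no assumption about the pre-training algorithm.

**Sensitivity.** For a locally Lipschitz backbone, define
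$$\psi_p(z,y)=\nabla_z\log p(y\mid z)\in\mathbb R^{r\times N},\qquad F(p)=\sum_y\mathbb E_{z\sim\gamma}\big[p(y\mid z)\,\psi_p\psi_p^\top\big].$$
To second order, adding Gaussian noise of variance $\eta^2/d$ to each entry of $W$ moves the predictions by $\frac12\eta^2\operatorname{Tr}F(p)$ in KL divergence. So $F$ is an infinitesimal version of the Gaussian sensitivity measured by Springer et al.

A class $\mathcal P$ of locally Lipschitz backbones is **regular** if
$$\sup_{p\in\mathcal P}\max_y\mathbb E|\psi_p(z,y)|^4<\infty\qquad\text{and}\qquad\inf_{p\in\mathcal P}\lambda_{\min}F(p)>0 .$$
A backbone $p$ is regular if $\{p\}$ is.

### 2.2 Fine-tuning setting

The downstream problem has the same $p^\star$ and a shifted embedding. Fix $\rho\in(0,1)$, let $Z$ be a standard Gaussian matrix, and set
$$\widetilde U=\rho\,U_{\rm pre}+\sqrt{(1-\rho^2)/d}\;Z,\qquad U=(\widetilde U\widetilde U^\top)^{-1/2}\widetilde U .$$

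**Definition 2.1 (First-order method).** A method with backbone class $\mathcal P$, batch size $B$ and budget $\alpha$ takes $n=\lfloor\alpha d/B\rfloor$ steps. At step $t$ it chooses $p_t\in\mathcal P$ and an embedding $W_t$. A fresh downstream batch $(x_j,y_j)_{j\le B}$ is drawn, and the method observes
$$D_t=(z_j,y_j)_{j\le B},\quad z_j=W_tx_j,\qquad\text{and}\qquad G_t=\sum_{j\le B}\psi_{p_t}(z_j,y_j)\,x_j^\top .$$
It finally outputs $p_n\in\mathcal P$ and $W_n$. Its choices are arbitrary measurable functions of past observations, private randomness, $p^\star$ and $U_{\rm pre}$.

The matrix $-G_t$ is the batch gradient for the embedding, and $D_t$ determines every derivative with respect to the backbone's weights. The definition thus covers SGD, momentum, Adam and Muon with any hyperparameter schedule, as long as the embedding is normalized and the backbone stays in $\mathcal P$. It also allows unlimited replay of pre-training data. Taking $\mathcal P=\{p\}$ freezes the backbone.

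Throughout, $d\to\infty$ while the task, $r$, $\rho$, $\mathcal P$ and $\alpha$ stay fixed.

## 3 Low loss can force high sensitivity

Let $\sigma(\varepsilon)$ be the infimum of $\lambda_{\min}F(p)$ over locally Lipschitz backbones with finite $F(p)$ and $\varepsilon(p)\le\varepsilon$. For $v\in\mathbb R^r$, let $\partial_{v,i}$ be the derivative that moves the $i$th column of $z$ in direction $v$.

**Definition 3.1 (Rough task).** The task is *rough at width $r$* if, for every minimizer $R$ of $H$ and every unit vector $v$, some distributional derivative $\partial_{v,i}\,p_R$ is not in $L^2$.

Our main example is the **skills task**. Here $N=1$, the token is a pair $(i,s)\in[k]\times\{\pm1\}$, and
$$p^\star(i,s\mid u)=w_i\,\frac{1+\beta s\operatorname{sgn}u_i}{2}.$$
The frequencies $w_1>\dots>w_k>0$ sum to one and may, for instance, follow Zipf's law. We take $0<\beta<1$ and $b\le w_k(1-\beta)/2$.

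**Theorem 3.2 (Forced sensitivity).**

1. $\sigma(\varepsilon)\to\infty$ as $\varepsilon\to0$ if and only if the task is rough at width $r$.
2. Suppose that $p^\star$ takes finitely many values. Suppose also that there is no unit $v\in\mathbb R^k$ with $\partial_{v,i}\,p^\star=0$ for all $i$, in the sense of distributions. Then the task is rough at width $k$.
3. For the skills task at any width $r\le k$, and for small $\varepsilon$, we have $\sigma(\varepsilon)\ge c/\varepsilon$. Moreover, some regular backbone has $\varepsilon(p)\le\varepsilon$ and $\lambda_{\max}F(p)\le C/\varepsilon$.

*Proof sketch.* Near-optimal backbones converge in $L^2$ to an optimal predictor, and a uniform bound on their derivatives would pass to the limit. For the rate, smoothing a jump over a window of width $h$ costs loss of order $h$ and leaves sensitivity of order $1/h$. The proof is in Appendix A.1.

## 4 Sensitivity sets the price of fine-tuning

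### 4.1 The exact limit of first-order fine-tuning

For $\|R\|<1$, define the gradient's signal, its noise, and their ratio:
$$M(p,R)=-\nabla_RL(p,R),\qquad V(p,R)=\mathbb E[\psi_p\psi_p^\top],\qquad J(p,R)=M^\top V^{-1}M .$$
In $V$, the expectation is over $z\sim\gamma$ and $y\sim p_R(\cdot\mid z)$.

**Definition 4.1 (Reachable overlaps).** Say that $R$ is *allowed* at a $k\times k$ matrix $\Lambda$ if $R^\top R\preceq I-\Lambda^{-1}$. A *schedule* of budget $\alpha$ is a finite sequence
$$\Lambda_0=\frac{I}{1-\rho^2},\qquad\Lambda_{j+1}=\Lambda_j+\tau_j\,J(p_j,R_j),\tag{2}$$
where $p_j\in\mathcal P$, each $R_j$ is allowed at $\Lambda_j$, $\tau_j>0$, and $\sum_j\tau_j\le\alpha$. Let $\mathcal R_{\mathcal P}(\alpha)$ be the set of overlaps allowed at the end of some such schedule. Put
$$\mathcal L_{\mathcal P}(\alpha)=\inf\{L(p,R):p\in\mathcal P,\ R\in\mathcal R_{\mathcal P}(\alpha)\}.$$

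**Theorem 4.2 (Exact limit).** Let $\mathcal P$ be regular and let $d\to\infty$.

1. If $B\to\infty$, however slowly, then for every first-order method the distance from $W_nU^\top$ to $\mathcal R_{\mathcal P}(\alpha)$ tends to zero in probability. Consequently,
$$\liminf_{d\to\infty}\mathbb E\,L(p_n,W_nU^\top)\ge\mathcal L_{\mathcal P}(\alpha).$$
2. If $B=o(d)$, then for every $R\in\mathcal R_{\mathcal P}(\alpha)$ some first-order method has $W_nU^\top\to R$ in probability.

So for $1\ll B\ll d$, the optimal limiting loss is exactly $\mathcal L_{\mathcal P}(\alpha)$. The case $\alpha=0$ shows that $H_\rho$ is the best loss available without downstream data, over all backbones.

*Proof sketch.* We compare the run with a process in which each gradient is a linear measurement of $\widetilde U$ in Gaussian noise. There the posterior is Gaussian, and overlaps that its precision does not allow have probability $e^{-\Omega(d)}$. Real gradients are not Gaussian, and their law depends nonlinearly on $U$. We show that these effects cost only $O(\log B)$ in relative entropy per batch, hence $o(d)$ in total. The proof is in Appendices A.2 and A.3.

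### 4.2 Catastrophic overtraining

Let $\alpha_{\mathcal P}(\ell)=\inf\{\alpha:\mathcal L_{\mathcal P}(\alpha)\le\ell\}$ be the number of samples per dimension needed to reach downstream loss $\ell$.

**Theorem 4.3 (The price of sensitivity).** Let $H_1<\ell<H_\rho$. There are $c,C,\varepsilon_0>0$, depending only on the task and on $r,b,\rho,\ell$, such that:

1. every regular class satisfies $\alpha_{\mathcal P}(\ell)\ge c\,\inf_{p\in\mathcal P}\lambda_{\min}F(p)$;
2. every regular backbone with $\varepsilon(p)\le\varepsilon_0$ satisfies $\alpha_{\{p\}}(\ell)\le C\,\lambda_{\max}F(p)$.

**Intuitive picture.** When $\|R\|$ is bounded away from one, the signal $M$ involves only a blurred version of the backbone. It is therefore bounded uniformly over all backbones. The noise $V$ involves no blurring and is comparable to $F$. Theorem 4.2 says that no optimizer can improve on their ratio.

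**Theorem 4.4 (Catastrophic overtraining on the fine-tuning task).** Suppose the task is rough at width $r$. Let $p_T$ be regular backbones, indexed by pre-training time, with $\varepsilon(p_T)\to0$. Let $\mathcal P_T\ni p_T$ be regular classes that satisfy one of these conditions:

- **(a) Frozen backbone:** $\mathcal P_T=\{p_T\}$.
- **(b) Vanishing forgetting:** $\sup_{p\in\mathcal P_T}\varepsilon(p)\to0$.
- **(c) Bounded modification:** $\sup_T\sup_{p\in\mathcal P_T}\|\psi_p-\psi_{p_T}\|_{L^2}<\infty$.

Then a suitable intermediate checkpoint can be fine-tuned almost perfectly:
$$\lim_{\alpha\to\infty}\ \inf_T\ \mathcal L_{\mathcal P_T}(\alpha)=H_1 .$$
However, for every budget $\alpha$,
$$\liminf_{T\to\infty}\mathcal L_{\mathcal P_T}(\alpha)\ \ge\ H_\rho\ \ge\ H_1+(1-\rho^2)(H_0-H_1)\ >\ H_1 .$$

Condition (c) holds, for example, when the logits are linear in the trainable weights, the features are Lipschitz, and the weights move a distance that is bounded independently of $T$.

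> **Under the hypotheses of Theorem 4.4, extending pre-training eventually removes the whole benefit of the downstream data.** In the limit, the best optimizer does no better than a predictor that has seen none of it.

Theorems 3.2(3) and 4.3 immediately give a scaling law.

**Corollary 4.5.** For the skills task at any width $r\le k$, and any $\ell\in(H_1,H_\rho)$,
$$\inf\big\{\alpha_{\{p\}}(\ell):p\text{ regular},\ \varepsilon(p)\le\varepsilon\big\}=\Theta(1/\varepsilon)\qquad(\varepsilon\to0).$$
The lower bound also holds for every regular class whose members have excess loss at most $\varepsilon$.

### 4.3 Tracking the onset in a solvable run

Take the skills task with $k=r=1$, and the backbones $p_a(s\mid z)=\frac12(1+\beta s\tanh az)$. Pre-train $a$ by gradient flow on the population loss, from $a=1$ and with $W=U_{\rm pre}$. Define
$$D=\beta\log\frac{1+\beta}{1-\beta},\qquad v_\beta=\frac1{\sqrt{2\pi}}\int_{-1}^1\frac{\beta^2(1-t^2)}{(1+\beta t)^2}\,dt,\qquad\kappa=\frac{D^2}{\pi^2v_\beta}.$$

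**Proposition 4.6.** In this run $a_T\asymp T^{1/3}$, and the pre-training loss decreases monotonically to $H_1$ at rate $T^{-1/3}$. For every $\tau\ge0$,
$$\lim_{a\to\infty}\mathcal L_{\{p_a\}}(\tau a)=H_1+\frac D\pi\arcsin\Big(\sqrt{1-\rho^2}\;e^{-\kappa\tau/2}\Big).$$

With a frozen backbone, fine-tuning therefore succeeds when $1\ll T\ll\alpha^3$. When $T\gg\alpha^3$, it leaves the loss at its zero-shot value.

## 5 Related Work

**Catastrophic overtraining.** Springer et al. (2025) prove that the pre-training loss degrades in linear networks when the two tasks have mismatched spectra. Rofin et al. (2026) attribute increased forgetting to sharpening under learning-rate decay, and Marek et al. (2026) to exhausted capacity. The closest theory is that of Nwemadji et al. (2026). They show that stronger pre-trained alignment can lengthen the search phase of one-pass SGD for LoRA in single-index models. Their analysis concerns one parametrization and one optimizer, and the slowdown comes from a weaker gradient signal. Ours comes from gradient noise, is forced by the pre-training loss, and holds for every regular backbone and every method in Definition 2.1.

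**Limits of first-order methods.** Information-theoretic oracle bounds are classical for worst-case convex problems (Raginsky and Rakhlin, 2011; Agarwal et al., 2012), and our change of measure follows that tradition. Celentano et al. (2020) find exact limits for algorithms built from row-wise maps and a bounded number of multiplications by the data matrix. Their algorithms choose their own nonlinearities. In Theorem 4.2 the nonlinearity is inherited from the backbone, while the processing of gradients is arbitrary and the number of steps may diverge. Abbe et al. (2021) show that precise gradients on small batches can simulate direct access to samples, which motivates our condition on $B$.

**Online learning.** Describing SGD through overlaps, and optimizing its update rule in those coordinates, are established ideas (Kinouchi and Caticha, 1992; Saad and Rattray, 1997; Ben Arous et al., 2021). The method attaining our bound is in this spirit. The main new step is the matching bound for arbitrary methods.

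**Steep functions and noisy gradients.** Ma and Ying (2021) relate first-layer sensitivity to input gradients. The trade-off between error and gradient energy at a jump is familiar from Modica and Mortola (1977). Steep or high-frequency functions are known to give poor gradients in differentiable simulation (Suh et al., 2022) and in image registration (Lin et al., 2021). The same intuition underlies Theorem 4.3.

## 6 Discussion

In our model, catastrophic overtraining needs neither learning-rate decay nor a limit on the size of the backbone. It follows from fitting a rough task accurately through an embedding that has no spare directions.

The restrictions matter, and they suggest remedies.

- **Backbone.** Theorem 4.4 is false for unrestricted changes of the backbone. If $\mathcal P_T$ consists of all checkpoints saved so far, then $\mathcal L_{\mathcal P_T}(\alpha)$ is nonincreasing in $T$. One can align the embedding through an early backbone and then switch to the final one.
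- **Width.** No task is rough at width $r>k$, because $p_R$ then ignores a direction.
- **Batch size.** For $B=N=1$, a nonzero gradient reveals the sample.

We do not treat repeated epochs, widths that grow with $d$, or non-Gaussian inputs. We also do not claim that this mechanism is the dominant one in existing language models. It predicts that the signal-to-noise ratio of embedding gradients on shifted data falls late in pre-training, which can be tested on public checkpoints.

---

# A Omitted Proofs from Sections 3 and 4

The proofs use four technical lemmas, which are stated and proved in Appendix A.6.

## A.1 Proof of Theorem 3.2

**Part 1.** Since $b\le p\le1$,
$$\sum_i\|\partial_{v,i}\,p\|_{L^2}^2\ \le\ v^\top F(p)\,v\ \le\ b^{-1}\sum_i\|\partial_{v,i}\,p\|_{L^2}^2 .\tag{3}$$

Suppose $\sigma$ stays bounded. Choose backbones $p_m$ and unit vectors $v_m$ with $\varepsilon(p_m)\to0$ and $v_m^\top F(p_m)v_m$ bounded. By Lemma A.1 and (3), we can pass to a subsequence along which:

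- $p_m\to p_R$ in $L^2$ for a minimizer $R$;
- $v_m\to v$;
- each $\partial_{v_m,i}\,p_m$ converges weakly in $L^2$.

Testing against smooth compactly supported functions identifies the weak limits as $\partial_{v,i}\,p_R$. So the task is not rough.

Conversely, suppose that a minimizer $R$ and a unit vector $v$ have $\partial_{v,i}\,p_R\in L^2$ for every $i$. Set
$$p^{(\theta)}(\cdot\mid z)=\mathbb E_{g\sim\gamma}\,p_R(\cdot\mid\theta z+\sqrt{1-\theta^2}\,g).$$
This is a smooth predictor with bounded gradient, and $\|\partial_{v,i}\,p^{(\theta)}\|_{L^2}\le\|\partial_{v,i}\,p_R\|_{L^2}$. As $\theta\uparrow1$ it converges to $p_R$ in $L^2$, so its excess loss vanishes. By (3), $\sigma$ is bounded.

**Part 2.** Write $u=Ux$, and let $H^\star$ be the entropy of $y$ given $u$. We have
$$H(R)-H^\star=\mathbb E\,\mathrm{KL}\big(p^\star(\cdot\mid u)\,\|\,p_R(\cdot\mid z)\big),$$
which vanishes at $R=I$. So at any minimizer,
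$$p^\star(\cdot\mid R^\top z+\Delta^{1/2}\zeta)=p_R(\cdot\mid z)\quad\text{almost surely.}$$
Translating $\zeta$ preserves null sets. Hence $p^\star$ is invariant under translating any column by a vector in the range of $\Delta$. The hypothesis forces $\Delta=0$. Thus $R$ is orthogonal and $p_R(\cdot\mid z)=p^\star(\cdot\mid R^\top z)$.

A function with a locally integrable directional derivative has a version that is absolutely continuous on almost every line in that direction. If the function takes finitely many values, it is constant on those lines. So $\partial_{v,i}\,p_R\in L^2$ for all $i$ would give $\partial_{R^\top v,i}\,p^\star=0$ for all $i$, a contradiction.

**Part 3.** Fix $(p,R)$ and put $q_i=|Re_i|^2$. Then $q_i\le1$ and $\sum_iq_i\le r$. Let $I_\beta>0$ be the mutual information between $s$ and $u_i$ given skill $i$, and let
$$\varepsilon_i=\mathbb E\,\mathrm{KL}\big(p^\star(\cdot\mid i,u)\,\|\,p(\cdot\mid i,z)\big).$$
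By Lemma A.4, the mutual information between $s$ and $z$ given skill $i$ is at most $q_iI_\beta$. Hence $\varepsilon_i\ge(1-q_i)I_\beta$.

The chain rule gives $L(p,R)\ge H^\star+\sum_iw_i\varepsilon_i$. The overlap $R^\circ=[I_r\ \ 0]$ has $H(R^\circ)=H^\star+I_\beta\sum_{i>r}w_i$. Set $w_{k+1}=0$. Using $\sum_{i>r}q_i\le\sum_{i\le r}(1-q_i)$, we get
$$L(p,R)-H(R^\circ)\ \ge\ \sum_{i\le r}w_i\varepsilon_i-I_\beta\sum_{i>r}w_iq_i\ \ge\ (w_r-w_{r+1})\sum_{i\le r}\varepsilon_i .$$
In particular $H_1=H(R^\circ)$.

Now let $L(p,R)\le H_1+\varepsilon$. Then $\varepsilon_i\le C\varepsilon$ and $1-q_i\le C\varepsilon$ for $i\le r$. The first $r$ columns of $R$ form a contraction with squared Frobenius norm at least $r-C\varepsilon$. All its squared singular values are therefore at least $1-C\varepsilon$. For small $\varepsilon$ and any unit $v$, some $i\le r$ thus has $(R^\top v)_i^2\ge1/(2r)$.

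For $h\in(0,1)$, form $z'$ from $z$ by replacing $\langle v,z\rangle$ with a Gaussian copy of correlation $1-h$. Put $u'=R^\top z'+\Delta^{1/2}\zeta$. The correlation of $u_i$ and $u_i'$ is $1-h(R^\top v)_i^2$, so their signs differ with probability at least $c\sqrt h$.

Let $f(z)=p(s=1\mid i,z)$ and $f^\star(u)=(1+\beta\operatorname{sgn}u_i)/2$. Pinsker's inequality gives $\mathbb E(f(z)-f^\star(u))^2\le C\varepsilon$, and the same holds for $(z',u')$. A Hermite expansion in $\langle v,z\rangle$, together with (3), gives
$$\mathbb E(f(z)-f(z'))^2\le2h\,\mathbb E(\partial_vf)^2\le Ch\,v^\top F(p)v .$$
By the triangle inequality,
$$c\sqrt h\ \le\ \mathbb E(f^\star(u)-f^\star(u'))^2\ \le\ C\varepsilon+Ch\,v^\top F(p)v .$$
Taking $\sqrt h=2C\varepsilon/c$ yields $v^\top F(p)v\ge c'/\varepsilon$.

For the upper bound, take $p(i,s\mid z)=w_i(1+\beta s\tanh az_i)/2$ for $i\le r$, and $p(i,s\mid z)=w_i/2$ for $i>r$. The substitution $t=az_i$ shows that the excess loss is $O(1/a)$ and that $F$ is diagonal with entries $\Theta(a)$. Choose $a\asymp1/\varepsilon$. ∎

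## A.2 Proof of Theorem 4.2(1)

If $R$ is allowed at $\Lambda$, then $\Delta^{-1}\preceq\Lambda$, and Lemma A.2(c) gives $J(p,R)\preceq N\Lambda$. Every schedule of budget $\alpha$ therefore has $\Lambda_j\preceq e^{N\alpha}\Lambda_0$. All overlaps allowed along it satisfy
$$\|R\|\le\theta_\alpha:=\sqrt{1-(1-\rho^2)e^{-N\alpha}}.\tag{4}$$

Fix $\theta\in(\theta_\alpha,1)$ and a small $\delta>0$. Condition on $U_{\rm pre}$ and on the method's private randomness. All bounds below are uniform in both. Constants $C$ do not depend on $d$, $B$ or $\delta$. Write $R_t=W_tU^\top$.

**Step 1: an enlarged transcript.** Let $\mathcal G$ be a $1/B$-net of $\{\|R\|\le\theta\}$, contained in that ball, with at most $(CB)^{rk}$ points. At step $t<n$ we record the following.

- If $\|R_t\|>\theta$, record a stop symbol and end the transcript. Otherwise record the nearest net point $\widehat R_t$.
- Record $D_t$.
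- Record a normalized gradient $Y_t$, defined next.

Drop the index $t$, and concatenate the batch into $X=[x_1\cdots x_B]$ and $\Psi=[\psi_1\cdots\psi_B]$. As a measurable function of $\Psi$, choose $O\in\mathbb R^{r\times BN}$ with orthonormal rows whose span contains the rows of $\Psi$. With a fresh standard Gaussian $r\times r$ matrix $Z'$, set
$$Y=OX^\top(I-W^\top W)+Z'W .$$
The transcript determines the observed gradient, because
$$G=\Psi(WX)^\top W+\Psi O^\top Y(I-W^\top W).\tag{5}$$

Let $t_*$ be the time of the stop symbol, or $n$ if there is none. Let $\mathbb P$ be the joint law of $\widetilde U$ and the transcript.

**Step 2: a Gaussian reference process.** Let $\nu_R(z,y)=\Delta^{-1/2}\,\mathbb E[\zeta\mid z,y]$, computed at overlap $R$. Let $\boldsymbol\nu_R\in\mathbb R^{k\times BN}$ concatenate these matrices over the batch. Put
$$A=O\,\boldsymbol\nu_{\widehat R}^\top\in\mathbb R^{r\times k}.$$
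This is a function of the past, $\widehat R_t$ and $D_t$. By Lemma A.2(a), $|A|^2\le CB$.

Define a second law $\mathbb Q$. The matrix $\widetilde U$ has the same prior, and the method chooses its queries in the same way, using (5). Each step is generated as follows.

- Draw $\widehat R_t$ uniformly from $\mathcal G\cup\{\text{stop}\}$.
- Draw $B$ independent pairs with $z\sim\gamma$ and $y\sim p_{\widehat R_t}(\cdot\mid z)$.
- Let $Y_t$ be $A_t(\widetilde U-\widehat R_t^\top W_t)$ plus a standard Gaussian matrix.

We claim that
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le C\Big(\frac{d\log B}{B}+1\Big)=o(d).\tag{6}$$
Apply the chain rule, conditioning at each step on $\widetilde U$ and the past. The net point contributes $\log(|\mathcal G|+1)\le C\log B$. Bounding KL by $\chi^2$ and using Lemma A.2(a), the pairs contribute at most $CB|R-\widehat R|^2\le C/B$.

For the contribution of $Y$, condition also on the pairs. The matrix $U_\perp=\Delta^{-1/2}(U-R^\top W)$ has orthonormal rows, which are orthogonal to those of $W$. With $\boldsymbol\zeta=U_\perp X=[\zeta_1\cdots\zeta_B]$,
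$$Y=O\boldsymbol\zeta^\top U_\perp+OX^\top(I-W^\top W-U_\perp^\top U_\perp)+Z'W .$$
The last two terms together are standard Gaussian on the orthogonal complement of the rows of $U_\perp$. They are independent of the first term.

The $\zeta_j$ are conditionally independent. By Bayes' rule, each has density at most $1/b$ with respect to $\gamma$. Its divergence from $\gamma$ is thus at most $\log(1/b)$, and centering can only reduce this. Since $OO^\top=I$, Lemma A.3 gives
$$\mathrm{KL}(Y-\mathbb EY\,\|\,\gamma)\le rk\log(1/b).$$

The remaining contribution of $Y$ is half the squared distance between its two conditional means. Under $\mathbb P$ the mean is $O\boldsymbol\nu_R^\top(U-R^\top W)$. The difference of the means is
$$O(\boldsymbol\nu_R-\boldsymbol\nu_{\widehat R})^\top(U-R^\top W)+A(U-\widetilde U)-A(R-\widehat R)^\top W .$$
By Lemma A.2(a), its squared norm, averaged over the pairs, is at most $C/B+CB|U-\widetilde U|^2$. Moreover,
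$$\mathbb E|U-\widetilde U|^2\le\mathbb E|I-\widetilde U\widetilde U^\top|^2\le C/d .$$
Summing over at most $\alpha d/B$ steps proves (6).

**Step 3: large overlaps are unlikely.** Under $\mathbb Q$, the transcript depends on $\widetilde U$ only through linear Gaussian measurements with recorded coefficients. Given the first $t$ steps, the posterior is therefore
$$\widetilde U=m_t+d^{-1/2}\,\widehat\Lambda_t^{-1/2}Z,\qquad\widehat\Lambda_t=\Lambda_0+\frac1d\sum_{s<t}A_s^\top A_s,$$
where $m_t$ is determined by the transcript and $Z$ is standard Gaussian.

Let $\Pi$ project onto the orthogonal complement of the rows of $W_t$ and $m_t$. Its rank is at least $d-r-k$. Since $W_t^\top W_t+\Pi\preceq I$,
$$\widetilde UW_t^\top W_t\widetilde U^\top\ \preceq\ \widetilde U\widetilde U^\top-\widehat\Lambda_t^{-1/2}\,\frac{Z\Pi Z^\top}{d}\,\widehat\Lambda_t^{-1/2}.$$
For large $d$, outside an event of probability $e^{-c_\delta d}$, both $Z\Pi Z^\top/d$ and $\widetilde U\widetilde U^\top$ are within $\delta/5$ of $I$ in operator norm. In that case $\|U-\widetilde U\|\le\delta/5$ as well, and so
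$$R_t^\top R_t\preceq I-\widehat\Lambda_t^{-1}+\delta I .\tag{7}$$

Let $\mathcal E$ be the event that (7) fails for some $t\le t_*$. A union bound gives $\mathbb Q(\mathcal E)\le(n+1)e^{-c_\delta d}$. By data processing and (6),
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}\longrightarrow0 .$$

**Step 4: identifying the precision.** We now work under $\mathbb P$. Whenever $\Psi$ has full rank,
$$\frac{A^\top A}{B}=\Big(\frac{\Psi\boldsymbol\nu_{\widehat R}^\top}{B}\Big)^{\!\top}\Big(\frac{\Psi\Psi^\top}{B}\Big)^{-1}\Big(\frac{\Psi\boldsymbol\nu_{\widehat R}^\top}{B}\Big).$$
Condition on $\widetilde U$ and the past. By Chebyshev's inequality and Lemma A.2(a,b), the differences $\Psi\Psi^\top/B-V$ and $\Psi\boldsymbol\nu_{\widehat R}^\top/B-M$ tend to zero in probability. The fourth-moment bound makes this uniform over $p\in\mathcal P$ and $\|R\|\le\theta$.

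The matrix $V$ is uniformly positive definite, and $A^\top A/B$ and $J$ are bounded. Hence $\mathbb E\|A^\top A/B-J\|\to0$ uniformly. Define
$$\overline\Lambda_t=\Lambda_0+\frac Bd\sum_{s<t}J(p_s,R_s).$$
Since $nB/d\le\alpha$, we get $\mathbb E\max_{t\le t_*}\|\widehat\Lambda_t-\overline\Lambda_t\|\to0$. Inversion is 1-Lipschitz on matrices $\succeq I$. With probability tending to one, therefore,
$$R_t^\top R_t\preceq I-\overline\Lambda_t^{\,-1}+2\delta I\qquad\text{for all }t\le t_* .\tag{8}$$

**Step 5: producing a schedule.** Assume (8). Starting from $\Lambda_0$, define recursively
$$e_t=\|\overline\Lambda_t-\Lambda_t\|+2\delta,\qquad R_t'=(1-e_t/\rho^2)_+\,R_t,\qquad\Lambda_{t+1}=\Lambda_t+\frac BdJ(p_t,R_t').$$
Since $I-\Lambda_t^{-1}\succeq\rho^2I$, inequality (8) gives
$$R_t^\top R_t\preceq(1+e_t/\rho^2)(I-\Lambda_t^{-1}).$$
We have $(1-x)_+^2(1+x)\le1$ for $x\ge0$. So $R_t'$ is allowed at $\Lambda_t$, and we have built a schedule of budget $\alpha$.

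Also $\|R_t-R_t'\|\le e_t/\rho^2$. Lemma A.2(c) then gives $e_{t+1}\le(1+CB/d)e_t$ for $t<t_*$. Hence $e_t\le2\delta e^{C\alpha}$. By (4),
$$\|R_{t_*}\|\le\theta_\alpha+2\delta e^{C\alpha}/\rho^2<\theta$$
for small $\delta$. The transcript therefore did not stop, and $t_*=n$.

Thus $R_n$ lies within $2\delta e^{C\alpha}/\rho^2$ of $\mathcal R_{\mathcal P}(\alpha)$. Let $\delta\to0$. The bound on the loss follows from the equicontinuity in Lemma A.1. ∎

## A.3 Proof of Theorem 4.2(2)

All limits here are in probability. Along a fixed schedule, we maintain a matrix $\widehat U\in\mathbb R^{k\times d}$ with
$$\widehat UU^\top\to Q,\qquad\widehat U\widehat U^\top\to Q,\qquad\text{where }Q=I-\Lambda^{-1}.\tag{9}$$
Initially, $\widehat U=\rho\,U_{\rm pre}$ satisfies (9).

**Realizing an allowed overlap.** If $R^\top R\preceq Q$, then $RQ^{-1}R^\top\preceq I$. With a fresh standard Gaussian matrix $Z$, put
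$$\widetilde W=RQ^{-1}\widehat U+d^{-1/2}(I-RQ^{-1}R^\top)^{1/2}Z,\qquad W=(\widetilde W\widetilde W^\top)^{-1/2}\widetilde W .$$
By (9), $\widetilde W\widetilde W^\top\to I$ and $WU^\top\to R$.

**Executing a step $(p,R,\tau)$.** Query $(p,W)$ for $\lfloor\tau d/B\rfloor$ batches. Since $B=o(d)$, this uses $(\tau+o(1))d$ samples. Set
$$\overline G=\frac1d\sum_tG_t(I-W^\top W).$$
Split each input into its components along $W$, along $U_\perp$, and orthogonal to both. By Lemma A.2(b), $\mathbb E[\psi\zeta^\top]=M\Delta^{1/2}$. The law of large numbers and the continuity of $M$ in $R$ give
$$\overline G=\tau M(U-R^\top W)+\Xi+o(1),$$
where the error is in Frobenius norm and
$$\Xi=\frac1d\sum_j\psi_jx_j^\top(I-W^\top W-U_\perp^\top U_\perp).$$

Given $U$, the past and the $\psi_j$, the matrix $\Xi$ is centered Gaussian. Its components along $d-r-k$ orthonormal directions are independent, each with covariance $d^{-2}\sum_j\psi_j\psi_j^\top$. Hence
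$$\Xi\,\Xi^\top\to\tau V,\qquad\Xi\,U^\top=0,\qquad\Xi\,\widehat U^\top\to0 .$$

Let $\Lambda'=\Lambda+\tau J$. The method computes
$$S=\Lambda\widehat U+M^\top V^{-1}\overline G+\tau JR^\top W=\Lambda\widehat U+\tau JU+M^\top V^{-1}\Xi+o(1).$$
Using $\Lambda Q=\Lambda-I$, we get $SU^\top\to\Lambda'-I$ and
$$SS^\top\to\Lambda^2-\Lambda+\tau(\Lambda J+J\Lambda-2J)+\tau^2J^2+\tau J=\Lambda'^2-\Lambda' .$$
So $\Lambda'^{-1}S$ satisfies (9) at $\Lambda'$. After the last step, realize the desired overlap as above. ∎

## A.4 Proofs of Theorems 4.3 and 4.4

**Theorem 4.3(1).** By Lemma A.1, $H_\theta$ is continuous in $\theta$. Choose $\theta\in(\rho,1)$ with $H_\theta>\ell$, and let $\lambda=\inf_{p\in\mathcal P}\lambda_{\min}F(p)$. For $\|R\|\le\theta$, Lemma A.2(b,c) gives $\|J(p,R)\|\le C_\theta/\lambda$, where $C_\theta$ does not depend on $\mathcal P$. Suppose that
$$\alpha\le\frac{\lambda}{C_\theta}\Big(\frac1{1-\theta^2}-\frac1{1-\rho^2}\Big).$$
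By induction along any schedule, $\Lambda_j\preceq(1-\theta^2)^{-1}I$, and every allowed overlap has norm at most $\theta$. Hence $\mathcal L_{\mathcal P}(\alpha)\ge H_\theta>\ell$.

**Theorem 4.3(2).** Suppose the claim fails. Then there are regular backbones $p_m$ with $\varepsilon(p_m)\to0$ and $\alpha_{\{p_m\}}(\ell)>m\,\lambda_{\max}F(p_m)$. By Lemma A.1, we may assume that $p_m\to p_\infty=p_{R_\infty}$ in $L^2$, where $L(p_\infty,R_\infty)=H_1$. Define
$$\mathcal K=\bigcap_{\|R\|<\rho}\ker M(p_\infty,R)\subseteq\mathbb R^k,$$
and let $\Pi$ project onto $\mathcal K^\perp$.

By analyticity, $M(p_\infty,R)$ vanishes on $\mathcal K$ for all $\|R\|<1$. Integrating along the segment from $R\Pi$ to $R$ gives $L(p_\infty,R\Pi)=L(p_\infty,R)$. For $\theta<1$ close to one, the overlap $R^\circ=\theta R_\infty\Pi$ therefore has $L(p_\infty,R^\circ)<\ell$.

Choose finitely many $R_1,\dots,R_q$ of norm less than $\rho$ such that the kernels of $M(p_\infty,R_j)$ intersect in $\mathcal K$. By Lemma A.2(b),
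$$S_m:=\sum_{j\le q}M(p_m,R_j)^\top M(p_m,R_j)\longrightarrow S_\infty,\qquad\ker S_\infty=\mathcal K .$$
The matrix $(I-R^{\circ\top}R^\circ)^{-1}$ is the identity on $\mathcal K$ and preserves $\mathcal K^\perp$. Since $\Lambda_0\succ I$ is a multiple of the identity, some fixed $a>0$ satisfies
$$(I-R^{\circ\top}R^\circ)^{-1}\prec\Lambda_0+aS_\infty .$$

Use the schedule that spends time $a\,\lambda_{\max}F(p_m)/b$ at each $R_j$. These overlaps are allowed throughout. Since $V\preceq F/b$, the schedule ends at a matrix $\succeq\Lambda_0+aS_m$. For large $m$, the overlap $R^\circ$ is allowed there and $L(p_m,R^\circ)<\ell$. So $\alpha_{\{p_m\}}(\ell)\le(qa/b)\,\lambda_{\max}F(p_m)$, a contradiction. ∎

**Theorem 4.4.** Let $\|R\|\le\rho$. An embedding $z$ with overlap $R$ can be generated as $\rho z'+\sqrt{1-\rho^2}\,g$, where $z'$ has overlap $R/\rho$ and $g$ is independent Gaussian noise. Lemma A.4 gives $H_0-H(R)\le\rho^2(H_0-H_1)$, which is the stated bound on $H_\rho$. Also $H_1<H_0$, since otherwise $R=0$ would be a minimizer with constant $p_R$, contrary to roughness.

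Next, $\inf_{p\in\mathcal P_T}\lambda_{\min}F(p)\to\infty$. In cases (a) and (b), this is Theorem 3.2(1). In case (c), it follows from the same theorem and, for unit $v$, the bound
$$\sqrt{v^\top F(p)v/b}\ \ge\ \|v^\top\psi_p\|_{L^2}\ \ge\ \sqrt{v^\top F(p_T)v}-\|\psi_p-\psi_{p_T}\|_{L^2}.$$
Here the squared $L^2$ norms are summed over $y$.

Fix $\ell\in(H_1,H_\rho)$. By Theorem 4.3(1), $\alpha_{\mathcal P_T}(\ell)\to\infty$. Letting $\ell\uparrow H_\rho$ proves the claim about late checkpoints. By Theorem 4.3(2), $\alpha_{\mathcal P_T}(\ell)$ is finite for some $T$. Letting $\ell\downarrow H_1$ proves the claim about intermediate checkpoints. ∎

## A.5 Proof of Proposition 4.6

Let $\phi(t)$ be the KL divergence from the law of a sign with mean $\beta$ to that of a sign with mean $\beta\tanh t$. On $[0,\infty)$ it is decreasing, and both $\phi$ and $\phi'$ decay exponentially. The pre-training loss is $H_1+\mathbb E\,\phi(a|z|)$.

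Substituting $t=az$ shows that $\mathbb E\,\phi(a|z|)\asymp1/a$, and that its derivative is negative and of order $a^{-2}$. Gradient flow thus has $\dot a\asymp a^{-2}$, which gives the first claims.

As $a\to\infty$, we have $p_a\to p^\star$ in $L^2$. So, uniformly in $R$,
$$L(p_a,R)\to L(p^\star,R)=H_1+\frac D\pi\arccos R .$$
Fix $\theta<1$ with $(1-\theta^2)^{-1}>\Lambda_0e^{\kappa\tau}$. The following limits are uniform on $|R|\le\theta$. By Lemma A.2(b), $M(p_a,R)\to D/(\pi\sqrt{1-R^2})$. Since $p_R(s\mid0)=1/2$ and $p_R$ is uniformly Lipschitz in $z$,
$$\frac{V(p_a,R)}a=\sum_{s=\pm1}\int p_R(s\mid t/a)\,\frac{\beta^2\operatorname{sech}^4t}{(1+\beta s\tanh t)^2}\,\frac{e^{-t^2/2a^2}}{\sqrt{2\pi}}\,dt\longrightarrow v_\beta .$$
Therefore $aJ(p_a,R)=(\kappa+o(1))/(1-R^2)$.

An overlap is allowed exactly when $(1-R^2)^{-1}\le\Lambda$. By induction, every schedule of budget $\tau a$ satisfies $\Lambda_j\le\Lambda_0e^{(\kappa+o(1))\tau}$ and stays in $|R|\le\theta$. Conversely, choosing $R_j=\sqrt{1-1/\Lambda_j}$ with small steps reaches $\Lambda_0e^{(\kappa-o(1))\tau}$. Finally, $\arccos\sqrt{1-1/\Lambda}=\arcsin\Lambda^{-1/2}$. ∎

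## A.6 Technical Lemmas

**Lemma A.1.** The map $R\mapsto p_R$ is continuous from $\{\|R\|\le1\}$ to $L^2$. Hence $H$ is continuous, and the functions $L(p,\cdot)$ are uniformly equicontinuous over all predictors $p$. If $\varepsilon(p_m)\to0$, then a subsequence of $p_m$ converges in $L^2$ to $p_R$ for some minimizer $R$ of $H$.

*Proof.* For continuous $p^\star$, continuity follows from dominated convergence. The general case follows by approximation, because $p^\star\mapsto p_R$ is an $L^2$ contraction. The consequences for $H$ and $L$ use $|\log p|\le\log(1/b)$.

For the last claim, choose $R_m$ attaining the minimum in $\varepsilon(p_m)$, and pass to a subsequence with $R_m\to R$. By (1), $H(R)=H_1$ and $\mathbb E\,\mathrm{KL}(p_{R_m}\|p_m)\to0$. Pinsker's inequality finishes the proof. ∎

**Lemma A.2.** Fix $\theta<1$ and let $\|R\|,\|R'\|\le\theta$. In (a) and (b), the constant $C$ does not depend on the backbone.

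(a) We have $|\nu_R|\le C$, and
$$|p_R(y\mid z)-p_{R'}(y\mid z)|+|\nu_R(z,y)-\nu_{R'}(z,y)|\le C(1+|z|)\,|R-R'| .$$

(b) For every predictor $p$, the function $L(p,\cdot)$ is real-analytic on $\{\|R\|<1\}$. Also
$$|M(p,R)|\le C,\qquad|M(p,R)-M(p',R)|\le C\|p-p'\|_{L^2}.$$
If $p$ is regular, then $M(p,R)=\mathbb E[\psi_p\,\nu_R^\top]$.

(c) For regular $p$, we have $bF\preceq V\preceq F/b$ and $J\preceq N\Delta^{-1}$. The maps $M$, $V$ and $J$ are Lipschitz in $R$, uniformly over a regular class.

*Proof.* (a) Let $f_y(m,\Delta)=\mathbb E\,p^\star(y\mid m+\Delta^{1/2}\zeta)$, which is at least $b$. Its derivatives in $(m,\Delta)$ can be placed on the Gaussian density. Those of order at most two are therefore bounded for $(1-\theta^2)I\preceq\Delta\preceq I$. The claims follow from
$$p_R(y\mid z)=f_y(R^\top z,\Delta),\qquad\nu_R(z,y)=\nabla_m\log f_y(R^\top z,\Delta).$$

(b) Let $\varphi_R(z,u)$ be the joint Gaussian density of $(Wx,Ux)$. Then
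$$-L(p,R)=\sum_y\iint\log p(y\mid z)\,p^\star(y\mid u)\,\varphi_R(z,u)\,du\,dz .$$
This integrates a bounded function against a nondegenerate Gaussian density, so it is analytic in $R$. We have $|\nabla_R\varphi_R|\le C(1+|z|^2+|u|^2)\varphi_R$. Cauchy–Schwarz then gives both bounds on $M$.

For the identity, use the standard formula for differentiating a Gaussian density in its covariance:
$$\frac{\partial\varphi_R}{\partial R_{ac}}=\sum_{i\le N}\frac{\partial^2\varphi_R}{\partial z_{ai}\,\partial u_{ci}}.$$
Writing $\gamma(z)$ for the standard Gaussian density, we also have
$$\int p^\star(y\mid u)\,\nabla_u\varphi_R(z,u)\,du=-\gamma(z)\,p_R(y\mid z)\,\nu_R(z,y).$$
One integration by parts in $z$ gives $M=\mathbb E[\psi_p\nu_R^\top]$. It is justified because $\log p$ is bounded, $\psi_p\in L^2$, and the last expression and its gradient are $O((1+|z|)\gamma(z))$.

(c) The comparison of $V$ and $F$ follows from $b\le p_R/p\le1/b$. By (b), the second-moment matrix of $\psi_p$ stacked on $\zeta$ is
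$$\begin{pmatrix}V&M\Delta^{1/2}\\ \Delta^{1/2}M^\top&NI\end{pmatrix}\succeq0 .$$
Its Schur complement gives $J\preceq N\Delta^{-1}$. Part (a) and the moment bound on $\psi_p$ make $M$ and $V$ Lipschitz in $R$. Since $V$ is uniformly positive definite, $J$ is Lipschitz too. ∎

The next lemma is a block form of the inequality of Zamir and Feder (1993).

**Lemma A.3.** Let $\xi_1,\dots,\xi_B$ be independent centered random vectors with $\mathrm{KL}(\xi_j\|\gamma)\le\eta$. Let $K_j$ be matrices with $\sum_jK_jK_j^\top=I_q$. Then $\mathrm{KL}(\sum_jK_j\xi_j\,\|\,\gamma)\le q\eta$.

*Proof.* For a random vector $\xi$, let $\xi(t)=e^{-t}\xi+\sqrt{1-e^{-2t}}\,g$, with $g$ an independent standard Gaussian. Let $s(t)$ be the gradient of the log-density of $\xi(t)$ relative to $\gamma$, evaluated at $\xi(t)$. De Bruijn's identity (Bakry et al., 2014, Chapter 5) states that
$$\mathrm{KL}(\xi\|\gamma)=\int_0^\infty\mathbb E|s(t)|^2\,dt .$$

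The scores $s_j(t)$ are independent, and $\mathbb E\,s_j(t)=\mathbb E\,\xi_j(t)=0$. The matrix $[K_1\cdots K_B]$ has orthonormal rows. So $\sum_jK_j\xi_j(t)$ is the same evolution applied to $\sum_jK_j\xi_j$, and its score is the conditional expectation of $\sum_jK_js_j(t)$ given its value. By Jensen's inequality and independence, that score has second moment at most $\sum_j|K_j|^2\,\mathbb E|s_j(t)|^2$. Integrate over $t$ and use $\sum_j|K_j|^2=q$. ∎

**Lemma A.4.** Let $z$ be standard Gaussian, let $y$ take finitely many values, and let $g$ be a standard Gaussian independent of both. For $\theta\in[0,1]$,
$$I\big(y;\ \theta z+\sqrt{1-\theta^2}\,g\big)\le\theta^2\,I(y;z).$$

*Proof.* The Gaussian logarithmic Sobolev inequality (Bakry et al., 2014, Chapter 5) gives
$$\mathrm{KL}\big(\theta\xi+\sqrt{1-\theta^2}\,g\,\big\|\,\gamma\big)\le\theta^2\,\mathrm{KL}(\xi\|\gamma)$$
for every $\xi$ independent of $g$. Apply this to the law of $z$ given $y$, and average over $y$. ∎
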